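# Switching on a Winner in Two-armed Bandits with Delayed Responses

Claude

*Autonomous unpublished manuscript*

## Summary

In Eick's delayed response bandit one treatment gives geometric lifetimes with an unknown parameter and the other has known mean lifetime $\kappa$. This paper asks what an optimal strategy does while no patient on the unknown treatment has died. The answer is that it can do almost anything. Every sequence of treatments which starts with the unknown one and eventually stays with it is uniquely optimal for some prior, under either uniform or geometric discounting. The probability of $k$ or more interruptions before the first death has supremum exactly $(\kappa/(1+\kappa))^{k^2}$. For beta priors the number of interruptions can be proportional to the horizon. The timing of an interruption can also respond to evidence in the wrong direction. Consequently a break-even value of $\kappa$, known to exist for discount factors below $1/2$, need not exist for uniform or geometric discounting in general.

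## 1. Introduction

A clinical trial compares an unknown treatment $x$ with a known treatment $y$. One patient arrives in each period. The responses are lifetimes, so some are still censored when a new patient must be treated. Suppose $x$ has been tried and everyone who received it is alive. What should the following patients receive?

For immediate Bernoulli responses the corresponding question is settled by the stay-on-a-winner rule: an optimal arm remains optimal after a success. See Bradt, Johnson, and Karlin (1956), Berry (1972), and Berry and Fristedt (1985). Eick (1985) introduced the delayed model and observed that it is not a stopping problem, because $y$ can be used while earlier patients supply information. He did not examine the history on which all the news is good, and in his worked example a switch after a success is said to have "dubious merit." I know of no later study of this history.

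The known structural results resemble the classical ones. Eick (1988a) shows, under a condition on the discount sequence, that a manifold separates the states favoring $x$ from those favoring $y$. For geometric discounting Eick (1988b) obtains an index, that is, a break-even value of $\kappa$, when the discount factor is below $1/2$ or no patient is under observation. Wang and Bickis (2003) obtain break-even values for continuous lifetimes under regularity conditions. Caro and Yoo (2010) prove that an index exists for finite and infinite horizons in a different model, where responses cannot overtake one another. Work on computation, approximation, and regret includes Hardwick, Oehmke, and Stout (2006), Guha, Munagala, and Pál (2010), and Schlisselberg et al. (2024).

Laiho, Murto, and Salmi (2025) study gradual expansion in a continuum model in which past actions keep producing information. The trade-off they describe also underlies Section 4.

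### 1.1. Distributional Assumptions

The model is that of Eick (1985). Given $\theta$, each living patient on $x$ survives each period independently with probability $\theta$. A period survived is a *success* and a death is a *failure*. The mean lifetime on $x$ is $m(\theta)=\theta/(1-\theta)$, and $\theta$ has a prior $\mu$ under which $m$ is integrable. After $s$ successes and $f$ failures the posterior is $(s,f)\mu\propto\theta^s(1-\theta)^f\mu$. As in Eick's paper, this notation is also used for real $s$ and $f$.

The mean lifetime on $y$ is $\kappa>0$, so the arms are equally good when $\theta$ equals
$$\xi=\kappa/(1+\kappa).$$
The living patients on $x$ form the *information bank*, whose current size is $p$. Throughout, "death" refers to a patient on $x$.

### 1.2. Summary of Results

Section 2 defines the *survival word* of a strategy, the sequence of treatments it assigns while there are no deaths. The main result is Theorem 3.3: every word beginning with $x$ and containing finitely many $y$'s is uniquely optimal for some prior. Theorem 3.5 gives the sharp bound on the probability of repeated switches.

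Section 4 treats familiar priors. For a class of two-point priors, patients are admitted one at a time at intervals that follow an inverse square law. For beta priors a trial with $n$ patients can require order $n$ switches.

Section 5 shows that an additional success can change the optimal arm from $x$ to $y$, and that making $y$ worse can do the same. Both occur for all long uniform horizons and all discount factors near 1.

## 2. Notation

### 2.1. The Discount Sequence

The lifetime of the patient treated at time $t=0,1,\dots$ has weight $\alpha_{t+1}$. The sequence $A=(\alpha_1,\alpha_2,\dots)$ is either *uniform*, with $n$ ones followed by zeros, or *geometric*, $(1,\alpha,\alpha^2,\dots)$ with $0<\alpha<1$. Its *mass* $H$ is $n$ or $1/(1-\alpha)$, respectively.

Deleting the first $t$ terms gives $A^{(t)}$. Before the horizon is reached, $A^{(t)}/\alpha_{t+1}$ is a sequence of the same type, with mass between $H-t$ and $H$.

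### 2.2. The Gain Measure

A strategy $\tau$ assigns a treatment to each history of the patients on $x$. Let $D_\tau(\theta)\in[0,H]$ be the expected discounted number of patients it assigns to $x$, given $\theta$. The *gain measure* is
$$d\nu=(m(\theta)-\kappa)\,d\mu .$$
Write $\nu[h]=\int h\,d\nu$. The worth of $\tau$ is $\kappa H+\nu[D_\tau]$, and I call $\nu[D_\tau]$ its *gain*.

Let $G(\nu,p;A)$ be the maximal gain. Let $G^{(x)}$ and $G^{(y)}$ be the maxima over strategies starting with $x$ and with $y$, and put $\Delta=G^{(x)}-G^{(y)}$. These definitions make sense for every finite signed measure $\nu$ on $[0,1]$. Multiplying $\nu$ or $A$ by a positive constant does not change the optimal strategies. In particular, after $s$ successes and $f$ failures one may use the measure $\theta^s(1-\theta)^f\nu$.

Suppose $\nu$ has finitely many atoms in $(0,1)$, the negative ones below $\xi$ and the positive ones above $\xi$. Then $\nu$ is proportional to the gain measure of the prior $\mu\propto\nu/(m-\kappa)$. I construct most priors in this way.

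**Lemma 2.1.** Fix $p$ and $A$.

(a) If $\nu[1]>0$ then $\Delta(\nu,p;A)>0$.

(b) $\Delta$ is continuous under weak convergence of $\nu$.

(c) If $A$ is uniform and $\nu_i\to\nu$ weakly, then for large $i$ every strategy optimal for $\nu_i$ is optimal for $\nu$.

**Proof.** A patient treated at time 0 behaves like a member of the bank, so
$$G^{(x)}(\nu,p;A)=\nu[1]+G^{(y)}(\nu,p+1;A).$$
An extra member of the bank can be ignored, as in Eick (1985, Theorem 4.3). This gives (a).

The contribution of the first $T$ stages to $D_\tau$ is one of finitely many polynomials, and the remainder is at most $\sum_{j>T}\alpha_j$. A weakly convergent sequence is bounded in total variation. This gives (b) and (c). □

### 2.3. Survival Words

The *survival word* $w=w_0w_1\cdots$ of $\tau$ lists the treatments assigned by $\tau$ as long as there is no death. Under uniform discounting words are cut off at length $n$. Put $u_t=1$ if $w_t=x$ and $u_t=0$ otherwise. Along the word, the bank size and the number of successes at time $t$ are
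$$P_t=p+\sum_{i<t}u_i,\qquad S_t=\sum_{i=1}^tP_i=pt+\sum_{i<t}u_i(t-i). \tag{2.1}$$

A *pause* begins at time $t$ if $w_{t-1}=x$ and $w_t=y$. It is a switch away from an arm that has never failed. A word is *optimal* if it belongs to some optimal strategy, and *uniquely optimal* if it belongs to every optimal strategy.

When one death is enough to discredit $x$, the bandit is a deterministic scheduling problem.

**Lemma 2.2.** Suppose $\nu[\theta^s(1-\theta)^f]\le0$ for all $(s,f)$ with $f\ge1$ that can occur before the horizon. Then the gain of a strategy with survival word $w$ is at most
$$\Phi(w)=\sum_t\alpha_{t+1}u_t\,\nu[\theta^{S_t}],$$
with equality if it uses only $y$ after the first death. The hypothesis holds whenever the positive part of $\nu$ is concentrated at 1.

**Proof.** Assigning $x$ at time $t$, after a history with $s$ successes and $f$ failures, contributes $\alpha_{t+1}\nu[\theta^s(1-\theta)^f]$. The histories with $f=0$ contribute $\Phi(w)$. □

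An atom at 1 is not allowed in the model. I use such atoms for calculation and then remove them with Lemma 2.1.

### 2.4. An Example

Let $p=0$, let $A$ be uniform with $n=6$, and let $\nu=0.3\,\delta_1-\delta_{1/2}$. Then
$$\Phi(xxxxxx)=1.8-(1+2^{-1}+2^{-3}+2^{-6}+2^{-10}+2^{-15})\approx0.158,$$
$$\Phi(xyxxxx)=1.5-(1+2^{-2}+2^{-4}+2^{-7}+2^{-11})\approx0.179.$$
In any other word with five $x$'s the first two are adjacent, so $\Phi<0$. With four $x$'s, $\Phi\le1.2-1-2^{-3}$. With fewer, $\Phi\le0$.

By Lemma 2.1(c), $xyxxxx$ is uniquely optimal for a two-point prior on $\{1/2,b\}$ with $b$ near 1. The first patient receives $x$ and survives, and the second must receive $y$.

## 3. The Optimal Survival Words

### 3.1. Two Comparisons

The first lemma is a quantitative form of Theorem 3.2 of Eick (1985).

**Lemma 3.1.** If $H\ge2$ and $G(\nu,0;A)>0$, then $\Delta(\nu,0;A)\ge G(\nu,0;A)/H$.

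**Proof.** Since $G^{(y)}(\nu,0;A)=G(\nu,0;A^{(1)})$, it suffices to show that
$$G(\nu,0;A^{(1)})\le(1-1/H)\,G(\nu,0;A).$$
For geometric $A$ this is an equality. For uniform $A$, follow an optimal strategy for $n-1$ patients. Some fixed stage contributes at least $1/(n-1)$ of its gain. Give the last patient whichever treatment was given at that stage. □

The second lemma uses an interchange to compare a state with the one in which the whole bank has died.

**Lemma 3.2.** Suppose $x$ is optimal at $(\theta^j(1-\theta)^{p-j}\nu,\,j;A^{(1)})$ for $j=1,\dots,p$. Then
$$\Delta(\nu,p;A)\ge\Delta((1-\theta)^p\nu,0;A)+(1-\alpha_2)\,\nu[1-(1-\theta)^p].$$

**Proof.** Choose $\tau$ attaining $G^{(y)}(\nu,p;A)$ which assigns $x$ at time 1 whenever one of the original $p$ patients is then alive. Define a strategy $\tau'$ which assigns $x$ at time 0 and continues as follows.

If one of the original patients is alive at time 1, then $\tau'$ assigns $y$ at time 1. Afterwards it copies $\tau$, reading the new patient's record with a lag of one period. On this event the gain of $\tau'$ exceeds that of $\tau$ by $(1-\alpha_2)\nu[1-(1-\theta)^p]$.

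Otherwise $\tau'$ continues a strategy attaining $G^{(x)}((1-\theta)^p\nu,0;A)$. Given $\theta$, this event has probability $(1-\theta)^p$ and is independent of the new patient's lifetime. So it contributes $G^{(x)}((1-\theta)^p\nu,0;A)$ to the gain of $\tau'$, and at most $G^{(y)}((1-\theta)^p\nu,0;A)$ to the gain of $\tau$. □

### 3.2. Every Word Occurs

**Theorem 3.3.** Let $\kappa>0$ and $p=0$. Let $w$ be an infinite word which begins with $x$ and contains finitely many $y$'s. For every uniform or geometric $A$ of sufficiently large mass, there is a finitely supported prior on $(0,1)$ for which $w$ is uniquely optimal.

**Proof.** I encode $w$ in two concave functions. These become orders of magnitude of moments of $\nu$, by the usual Newton polygon device.

*Step 1: the encoding.* Let the $x$'s occur at times $0=t_0<t_1<\cdots$, and put $s_k=S_{t_k}$. Then $P_{t_k}=k$ and $0=s_0<s_1<\cdots$. Choose $K\ge1$ so that no $y$ occurs after $t_K$. Define
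$$\varphi(s)=1-2^{-s}\quad(s=0,\dots,s_K),\qquad \psi(k)=1-\tfrac32\,2^{-s_k}\quad(k=0,\dots,K).$$
Interpolate linearly. Continue $\varphi$ with its last slope and $\psi$ as a constant.

The function $\varphi$ is concave and strictly increasing. The function $\psi$ is concave and nondecreasing, because
$$2^{-s_k}-2^{-s_{k+1}}\ge2^{-s_{k+1}}>2^{-s_{k+1}}-2^{-s_{k+2}}.$$
Also $\psi(0)=-1/2$ and $\psi<1$. For $k\le K$ we have $\psi(k)<\varphi(s_k)$, and $\varphi(s_k-1)<\psi(k)$ if $k\ge1$. Hence
$$\varphi(S_t)>\psi(P_t)\ \text{ if } w_t=x,\qquad \varphi(S_t)<\psi(P_t)\ \text{ if } w_t=y. \tag{3.1}$$
Fix an integer $M$ with $\varphi(M)\ge3$.

*Step 2: the prior.* Put $r=H^{-1/2}$. For each affine piece $c+ds$ of $\varphi$, give $\nu_-$ an atom of mass $r^c$ at $r^d$. For each affine piece $c+dk$ of $\psi$, give $\nu_+$ an atom of mass $r^{2+c}$. Place it at $1-r^d$ if $d>0$ and at $(1+\xi)/2$ if $d=0$.

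For small $r$ the atoms lie on the proper sides of $\xi$, so $\nu=\nu_+-\nu_-$ defines a prior. A concave piecewise linear function is the minimum of its pieces. Therefore, for fixed $s$ and $f$, as $r\to0$,
$$\nu_-[\theta^s(1-\theta)^f]\asymp r^{\varphi(s)},\qquad \nu_+[\theta^s(1-\theta)^f]\asymp r^{2+\psi(f)}. \tag{3.2}$$
I use (3.2) for only finitely many pairs $(s,f)$. From now on $r$ is small, and $c$ and $C$ denote positive constants depending only on $w$ and $\kappa$.

Since $2+\psi<3\le\varphi(M)$,
$$\nu[\theta^s(1-\theta)^f]>0\qquad(s\ge M,\ f\le M). \tag{3.3}$$
Here the case $s=M$ follows from (3.2). The others follow from the inequality of measures $\theta^{s-M}\nu\ge\xi^{s-M}\nu$.

*Step 3: the letters $y$.* Suppose $w_t=y$, and write $s=S_t$ and $k=P_t\ge1$. Normalize the remaining discount sequence, and let $H'\le H$ be its mass. Maximizing the gain from this state is equivalent to minimizing the loss
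$$\nu_+[\theta^s(H'-D_\tau)]+\nu_-[\theta^sD_\tau].$$
Every strategy starting with $x$ has $D_\tau\ge1$, and so has loss at least $c\,r^{\varphi(s)}$.

Consider instead using $y$ for $M$ periods, followed by $x$ throughout if some member of the bank is still alive and by $y$ throughout if not. For this strategy
$$H'-D_\tau\le M+H(1-\theta^M)^k\le M+HM^k(1-\theta)^k,\qquad D_\tau\le Hk\theta^M .$$
By (3.2) its loss is at most
$$C\left(r^{3/2}+r^{\psi(k)}+r^{\varphi(s+M)-2}\right).$$
This is $o(r^{\varphi(s)})$, since $\varphi(s)<\psi(k)<1\le\varphi(s+M)-2$. So $y$ is the only optimal arm.

*Step 4: the letters $x$.* I claim that $x$ is the only optimal arm at $(\theta^s(1-\theta)^f\nu,\,p;A^{(t)})$ whenever
$$t\le s,\qquad \alpha_{t+1}>0,\qquad k:=f+p\le M,\qquad \varphi(s)>\psi(k). \tag{3.4}$$
For $s\ge M$ this follows from (3.3) and Lemma 2.1(a). For $s<M$ use downward induction on $s$, with $H\ge4M$.

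If $y$ is used and $j\ge1$ members of the bank survive, the new state satisfies (3.4) with the same $k$ and with $s+j$ in place of $s$. So Lemma 3.2 applies.

Put $\rho=\theta^s(1-\theta)^k\nu$ and $A'=A^{(t)}/\alpha_{t+1}$, with mass $H'\ge H-M$. In the state $(\rho,0;A')$, give $x$ to one patient and then use $y$ until time $M$. From then on use $x$ if that patient was alive at time $M$, and $y$ if not. This strategy and (3.2) show that
$$G(\rho,0;A')\ge\rho[1]+\tfrac H2\,\rho[\theta^M]\ge c\,r^{\psi(k)}-C\,r^{\varphi(s)}>0 .$$
Now $0\le1-\alpha'_2\le1/H'$. Lemmas 3.1 and 3.2 therefore give
$$H'\,\Delta(\theta^s(1-\theta)^f\nu,p;A')\ge G(\rho,0;A')-\nu_-[\theta^s]\ge c\,r^{\psi(k)}-C\,r^{\varphi(s)}>0.$$
This proves the claim.

Finally let $w_t=x$. If $S_t\ge M$, apply (3.3) and Lemma 2.1(a). If $S_t<M$, then (3.4) holds with $f=0$, by (3.1) and the inequalities $t\le S_t$ and $P_t\le S_t$.

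Each letter of $w$ is thus the only optimal arm at its state. Each of these states is reached with positive probability, so $w$ is uniquely optimal. □

For geometric discounting this gives a complete description.

**Corollary 3.4.** Fix $\kappa>0$ and $p=0$. An infinite word is uniquely optimal for some prior and some geometric discount sequence if and only if it is $yyy\cdots$, or it begins with $x$ and contains finitely many $y$'s.

**Proof.** A prior concentrated below $\xi$ gives $yyy\cdots$, and Theorem 3.3 gives the other words.

Conversely, let $w$ be uniquely optimal. If $w_0=y$ then $G=\alpha G$. So $G=0$, using $y$ throughout is optimal, and $w=yyy\cdots$. If $w_0=x$ then $G>0$, so $\mu$ charges $(\xi,1)$. Hence $\nu[(\theta/\xi)^s]\to\infty$. Since $S_t\ge t$, Lemma 2.1(a) gives $w_t=x$ for large $t$. □

### 3.3. The Probability of Repeated Pauses

Any pattern of pauses can be optimal, but the chance of observing it is limited. Let $\Pi$ be the number of pauses begun before a death has been observed.

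**Theorem 3.5.** Let $p=0$. For every prior, every uniform or geometric $A$, and every optimal strategy,
$$P\{\Pi\ge k\}\le\left(\frac{\kappa}{1+\kappa}\right)^{k^2},\qquad k=1,2,\dots.$$
For each $\kappa$ and $k$ the right side is the supremum, within either class of discount sequences. The supremum of $E\Pi$ is $\sum_{k\ge1}\xi^{k^2}$, which is asymptotic to $\tfrac12\sqrt{\pi\kappa}$ as $\kappa\to\infty$.

**Proof.** Assume $P\{\Pi\ge k\}>0$, and let the first $k$ pauses begin at $v_1<\dots<v_k$. Then $v_{j+1}\ge v_j+2$ and $P_{v_j+1}=P_{v_j}\ge j$. Hence
$$s:=S_{v_k}\ge2(1+\dots+(k-1))+k=k^2 .$$

Arm $y$ is optimal at time $v_k$, so $\nu[\theta^s]\le0$ by Lemma 2.1(a). By convexity $m(\theta)-\kappa\ge m'(\xi)(\theta-\xi)$, and thus $\mu[\theta^{s+1}]\le\xi\,\mu[\theta^s]$. Jensen's inequality gives $\mu[\theta^s]^{1+1/s}\le\mu[\theta^{s+1}]$. Therefore
$$P\{\Pi\ge k\}=\mu[\theta^s]\le\xi^s\le\xi^{k^2}.$$

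For sharpness apply Theorem 3.3 to $(xy)^Kxxx\cdots$. For each $k\le K$ its $k$th pause begins after exactly $k^2$ successes. Replace the resulting prior $\mu$ by $(1-q)\delta_\xi+q\mu$. This multiplies the gain measure by $q$, so the word remains uniquely optimal. As $q\downarrow0$, $P\{\Pi\ge k\}\to\xi^{k^2}$ for all $k\le K$. Letting $K\to\infty$ gives the supremum of $E\Pi$. Its asymptotic form follows by comparison with a Gaussian integral. □

## 4. Two-point and Beta Priors

The priors in Theorem 3.3 are tailored to the word. This section shows that repeated pauses also arise in standard families. Here $p=0$ and $A$ is uniform with horizon $n$.

Number the patients receiving $x$ in a word by $k=1,\dots,N$. Let $e_k$ be the number of successes observed when the $k$th is treated. For $k<N$ let $g_k$ be the time from the $k$th to the next. Then $e_{k+1}=e_k+kg_k$, and a pause separates the two exactly when $g_k\ge2$.

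By (2.1), moving the $k$th $x$ one period later raises $e_k$ by $k-1$ and lowers each later $e_j$ by 1. Moving it one period earlier has the opposite effect.

### 4.1. The Spacing of Patients

**Theorem 4.1.** Fix $n$, $\varepsilon>0$, and $a=e^{-\lambda}\in(0,1)$. Consider a two-point prior with gain measure proportional to $\varepsilon\delta_b-\delta_a$. If $b<1$ is sufficiently close to 1, then in every optimal word the set $\{k:g_k\ge2\}$ is either empty or an interval $\{i,\dots,K\}$. In the latter case $\lambda K(K-1)<1$, and
$$\left|\,g_k-\frac1{\lambda k}\log\frac{\sinh((k+1)\lambda/2)}{\sinh((k-1)\lambda/2)}\right|\le1\qquad(i<k<K). \tag{4.1}$$

**Proof.** By Lemmas 2.1(c) and 2.2, it suffices to consider a word maximizing $\sum_k(\varepsilon-a^{e_k})$. Put
$$R_k=\sum_{j>k}a^{e_j-e_k},\qquad L_k=a+a^2+\dots+a^{k-1}.$$
Then
$$R_k=a^{kg_k}(1+R_{k+1}),\qquad \frac{1+L_{k+1}}{L_k}=\frac{\sinh((k+1)\lambda/2)}{\sinh((k-1)\lambda/2)}\quad(k\ge2). \tag{4.2}$$
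Neither delaying nor advancing the $k$th $x$ can improve the word. These two conditions read
$$R_k\ge L_k\ \text{ if } g_k\ge2,\qquad R_k\le a^{-k}L_k\ \text{ if } g_{k-1}\ge2. \tag{4.3}$$

Suppose $g_l\ge2$. By the arithmetic-geometric mean inequality and (4.3),
$$(l-1)a^{l/2}\le L_l\le R_l\le a^l/(1-a^l).$$
Thus $2(l-1)\sinh(l\lambda/2)\le1$, and so $\lambda l(l-1)<1$.

Suppose the set is not an interval. Then there are $2\le k<l$ with $g_{k-1}\ge2$, $g_k=\dots=g_{l-1}=1$, and $g_l\ge2$. For $k\le j<l$ we have $\lambda j^2<1$. Since $\sinh(v)/v$ increases for $v>0$,
$$\frac{1+L_{j+1}}{L_j}\ge\frac{j+1}{j-1}>e^{2/j}>a^{-2j}.$$
So $R_{j+1}\ge L_{j+1}$ implies $R_j=a^j(1+R_{j+1})>a^{-j}L_j\ge L_j$. Starting from $R_l\ge L_l$, we reach $R_k>a^{-k}L_k$. This contradicts (4.3).

For $i<k<K$, both bounds in (4.3) hold at $k$ and at $k+1$. Since $1+a^{-k-1}L_{k+1}=a^{-k}(1+L_{k+1})$, the ratios $R_k/L_k$ and $(1+R_{k+1})/(1+L_{k+1})$ both lie in $[1,a^{-k}]$. Substitution in (4.2) gives (4.1). □

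The design thus treats a first cohort, then admits patients singly, and then lifts the restriction. For small $\lambda$ and large $k$, (4.1) says that the wait after the $k$th patient is about $2m(a)/k^2$, to within one period. The formula involves neither the prior weights nor the horizon.

### 4.2. The Number of Pauses

**Theorem 4.2.** There is $c>0$ such that the following holds for all large $n$. Let $\mu$ be the beta distribution with parameters $(n^2/900,f)$, and let $\kappa=10\,E[m(\theta)]$. If $f>1$ is sufficiently close to 1, then every optimal word has at least $cn$ pauses, and
$$P\{\Pi\ge cn\}\ge1/500 .$$
The optimal words in Theorem 4.1 also have at least $cn$ pauses when $\lambda=900/n^2$ and $\varepsilon=1/10$.

**Proof.** Put $s=n^2/900$, so that $\kappa=10s/(f-1)$. The gain measure is proportional to
$$\left\{\tfrac{f-1}{10}\,\theta^s(1-\theta)^{f-2}-s\theta^{s-1}(1-\theta)^{f-1}\right\}d\theta .$$
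As $f\downarrow1$ this converges weakly to $\frac1{10}\delta_1-s\theta^{s-1}d\theta$. The probability of no death by time $n-1$ is at least $\mu[\theta^{n^2/2}]$, which tends to $1/451$.

By Lemmas 2.1(c) and 2.2, it remains to count the pauses in a word $w$ maximizing $\Phi(w)=\sum_k\chi(e_k/n^2)$, where
$$\chi(v)=\frac1{10}-\frac1{1+900v}\qquad\text{or}\qquad\chi(v)=\frac1{10}-e^{-900v}.$$
In both cases $\chi'>0$ and $\chi''<0$ on $[0,1]$. Below, $c$ and $C$ are positive constants independent of $n$.

*There are at least $cn$ letters $y$.* Put $v_0=1/30$. Consider the word with $\lfloor v_0n\rfloor$ $x$'s, then $\lfloor hn\rfloor$ $y$'s, and then only $x$'s. For this word $\Phi/n$ tends to
$$F(h)=\int_0^{v_0}\chi(v^2/2)\,dv+\int_{v_0}^{1-h}\chi(v^2/2+hv_0)\,dv .$$
In both cases $F(0)\ge\frac1{10}-\pi/(2\sqrt{450})>0$. Also $\chi'(v^2/2)\ge100$ for $v_0\le v\le2v_0$, so
$$F'(0)=v_0\int_{v_0}^1\chi'(v^2/2)\,dv-\chi(1/2)\ge\tfrac19-\tfrac1{10}>0 .$$
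Hence $\Phi(w)\ge\Phi(x^n)+cn\ge cn$. Changing one letter changes each later $S_t$ by at most $n$, and so changes $\Phi$ by at most $C$. Thus $w$ contains at least $cn$ letters $y$.

*Every $y$ is preceded by at least $cn$ letters $x$.* Since $\Phi(w)\ge cn$ and $\chi$ increases, $\chi(e_N/n^2)\ge c$. So $w$ ends in $x$, for otherwise changing its last letter would improve it.

Take a $y$ preceded by exactly $k$ letters $x$. Delete it and append an $x$. The later $e_j$ fall by $k$, at a total cost of at most $Ck/n$. The appended letter gains $\chi((e_N-k+N)/n^2)\ge c$. Optimality forces $k\ge cn$.

*Runs of $y$'s have bounded length.* Suppose $g_k\ge3$. Delay the $k$th $x$ and advance the $(k+1)$st, each by one period. Only $e_k$ and $e_{k+1}$ change, to $n^2v_1=e_k+k-1$ and $n^2v_2=e_{k+1}-k-1$. Optimality and concavity give
$$(k-1)\chi'(v_1)\le(k+1)\chi'(v_2).$$
Since $v_2-v_1=k(g_k-2)/n^2$ and $\chi''\le-c$, it follows that $k(g_k-2)/n^2\le C/k$. But $k\ge cn$, so $g_k\le C$.

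The $y$'s therefore form at least $cn$ runs, and each run is preceded by an $x$. □

## 5. Failure of Monotonicity

The value of the bandit is nondecreasing in $s$ and nonincreasing in $f$ (Eick, 1985, Theorem 6.7). One might expect the preference for $x$ to move in the same way, and to weaken as $\kappa$ grows. To test this I construct states in which exactly one $y$ is needed, and the only question is whether to use it now or next period.

Throughout this section $p=2$, and
$$w^x=xyxxx\cdots,\qquad w^y=yxxxx\cdots.$$

### 5.1. Placing a Single Pause

For $a\in(0,1)$, $\varepsilon>0$, and $\eta\ge0$, define the cost of a word by
$$C(w;a,\varepsilon,\eta)=\sum_t\alpha_{t+1}\left\{u_t\,a^{S_t}+(1-u_t)(\varepsilon+\eta S_t)\right\}.$$

First take $\eta=0$ and all weights equal to 1. In the word $xxx\cdots$, the patient treated at bank size $j\ge2$ follows $E_j=j(j+1)/2-3$ successes. Inserting a $y$ at bank size $k$ adds $k$ successes for every $j\ge k$. The insertion costs $\varepsilon$ and saves
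$$\sigma_k=(1-a^k)\sum_{j\ge k}a^{E_j}.$$
We have
$$\sigma_{k+1}-\sigma_k=a^{k+E_k}(1-a)\Big\{\sum_{j>k}a^{E_j-E_k}-(a^{-1}+\dots+a^{-k})\Big\}.$$
The expression in braces strictly decreases with $k$. For $k=2$ it strictly increases with $a$, from $-\infty$ to $\infty$. Let $a_0$ be its root, which is about $0.92$.

Put $d(a)=\sigma_3-\sigma_2$. Then $d$ is continuous, $d(a_0)=0$, and $d>0$ on $(a_0,1)$. At $a=a_0$,
$$\sigma:=\sigma_2=\sigma_3>\sigma_4>\cdots.$$
Fix $\varepsilon_1$ and $\varepsilon_2$ with
$$a_0^2\sigma<\varepsilon_1<\varepsilon_1/a_0<\varepsilon_2<\sigma .$$

**Lemma 5.1.** There is $\zeta>0$ with the following property. Suppose $|a-a_0|<\zeta$, $0\le\eta<\zeta$, $H>1/\zeta$, and $\varepsilon_1\le\varepsilon\le\varepsilon_2$. Then $w^x$ is the only minimizer of $C$ among words starting with $x$, and $w^y$ is the only minimizer among words starting with $y$. Moreover, for fixed $a$, $\varepsilon$, and $\eta$,
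$$C(w^y)-C(w^x)\longrightarrow d(a)-3\eta\qquad(H\to\infty). \tag{5.1}$$

**Proof.** Choose $T\ge2$ so that $a^T<\varepsilon_1$ for all $a$ near $a_0$. Since $S_t\ge t$, replacing all the $y$'s at times $t\ge T$ by $x$'s strictly lowers the cost, if there are any. Only finitely many words remain. As $a\to a_0$, $\eta\to0$, and $H\to\infty$, their costs converge uniformly in $\varepsilon$ to the costs with unit weights, $a=a_0$, and $\eta=0$.

In this limit, consider a word with $y$'s at bank sizes $2\le k_1\le\dots\le k_l$. Insert them in that order. The $i$th saves $a_0^{k_1+\dots+k_{i-1}}\sigma_{k_i}$, which for $i\ge2$ is at most $a_0^2\sigma<\varepsilon_1$. The first saves at most $\sigma$, with equality only when $k_1$ is 2 or 3. Since $\sigma>\varepsilon_2$, the words $w^y$ and $w^x$ are strictly better than the other remaining words, uniformly in $\varepsilon$. This proves the first assertion.

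The $y$ in $w^y$ follows no successes and the $y$ in $w^x$ follows three. This gives (5.1). □

### 5.2. The Optimal Arm as a Function of $s$, $f$, and $\kappa$

**Theorem 5.2.** Let $p=2$.

(i) For every sufficiently long uniform horizon there are a two-point prior $\mu$, numbers $\kappa'<\kappa$, and a real $f>0$ with the following properties. Arm $x$ is the only optimal arm for $(\mu,\kappa)$ and for $((1,f)\mu,\kappa)$. Arm $y$ is the only optimal arm for $((1,0)\mu,\kappa)$ and for $(\mu,\kappa')$.

(ii) For every geometric discount factor sufficiently close to 1 there are a three-point prior $\mu$ and numbers $\kappa'<\kappa$ such that $x$ is the only optimal arm for $(\mu,\kappa)$ and $y$ is the only optimal arm for $(\mu,\kappa')$.

(iii) For every such discount factor there are also a three-point prior $\mu$ and a number $\kappa$ such that $x$ is the only optimal arm for $(\mu,\kappa)$ and $y$ is the only optimal arm for $((1,0)\mu,\kappa)$.

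In particular, a break-even value of $\kappa$ need not exist under either type of discounting.

**Proof.** (i) For horizon $n$ and any $\nu$, direct calculation gives
$$\Phi(w^x)-\Phi(w^y)=-\nu[d_n],\qquad d_n(\theta)=\theta^2(1-\theta)\Big\{\sum_{j=3}^n\theta^{E_j}-\theta^{-1}-\theta^{-2}\Big\}.$$
For $n\ge5$ the polynomial $d_n$ has one root $a_n$ in $(0,1)$. It is positive on $(a_n,1)$ and vanishes at 1. Also $a_n\downarrow a_0$. Fix $n$ large enough for Lemma 5.1 to apply with $a=a_n$.

Consider $\nu=\varepsilon\delta_b-\delta_a$ with $\varepsilon\in[\varepsilon_1,\varepsilon_2]$. At $(a,b)=(a_n,1)$ we have $\Phi(w)=\varepsilon n-C(w;a_n,\varepsilon,0)$. So $w^x$ and $w^y$ are strictly best for their respective first letters, and the hypothesis of Lemma 2.2 holds strictly. These finitely many strict inequalities persist for $(a,b)$ near $(a_n,1)$, uniformly in $\varepsilon$. For such $(a,b)$,
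$$\Delta=d_n(a)-\varepsilon\,d_n(b).$$

Fix $\varepsilon_0\in(\varepsilon_1,\varepsilon_1/a_n)$. Since $d_n$ vanishes at both ends of $(a_n,1)$, we can choose $a>a_n$ and $b<1$ in this neighborhood so that
$$d_n(a)=\varepsilon_0\,d_n(b),\qquad \varepsilon_0<\varepsilon_1b/a<\varepsilon_2 .$$
Then $\Delta=(\varepsilon_0-\varepsilon)d_n(b)$. This is positive at $\varepsilon=\varepsilon_1$ and negative at $\varepsilon=\varepsilon_1b/a$.

Choose $\kappa\in(m(a),m(b))$, and let $\mu$ be the prior corresponding to $\varepsilon=\varepsilon_1$. One success changes $\varepsilon$ to $\varepsilon_1b/a$. So does a suitable decrease in $\kappa$, because
$$\varepsilon=\frac{\mu\{b\}\,(m(b)-\kappa)}{\mu\{a\}\,(\kappa-m(a))}.$$
Finally, $(1,f)\mu=\mu$ for the $f>0$ which solves $b(1-b)^f=a(1-a)^f$.

(ii) Fix $a\in(a_0,a_0+\zeta)$ so close to $a_0$ that $d=d(a)$ satisfies $d/a<\zeta$ and $(\varepsilon_1+d)/a<\varepsilon_2$. Fix $z$ with
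$$ad<z<d .$$
For $v\in\{1,a\}$ let $\nu_v=\varepsilon_1\delta_1-v\delta_a-z\delta_0$. For this measure
$$\Phi(w)=\varepsilon_1H-v\,C(w;a,\varepsilon_1/v,0)-zu_0 .$$
By Lemmas 2.2 and 5.1, $\Delta(\nu_v,2;A)\to vd-z$ as $\alpha\to1$. So for $\alpha$ near 1, $\Delta$ is positive for $v=1$ and negative for $v=a$.

Fix such an $\alpha$. By Lemma 2.1(b), both signs persist when the atoms at 0 and 1 are moved to nearby points $a'$ and $b$ with $0<a'<a<b<1$. For small $h>0$ put
$$\mu\propto\frac{z\,\delta_{a'}}{m(a)-m(a')}+\frac{\delta_a}{h}+\frac{\varepsilon_1\,\delta_b}{m(b)-m(a)},\qquad \kappa=m(a)+h,\qquad\kappa'=m(a)+ah .$$
Apart from the normalizing constant, the gain measures for $\kappa$ and $\kappa'$ converge as $h\downarrow0$ to the two measures just obtained, with $v=1$ and $v=a$ respectively. Another application of Lemma 2.1(b) proves (ii).

(iii) Keep $a$ and $z$ from (ii). Put $\eta=z/3$ and $\beta=\sum_tt\alpha^t$. For small $h>0$ let
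$$\nu_h=(\eta/h-\eta\beta+\varepsilon_1)\,\delta_1-(\eta/h)\,\delta_{1-h}-\delta_a .$$
Lemma 2.2 applies to both $\nu_h$ and $\theta\nu_h$. For integers $s\ge0$,
$$\left|\nu_h[\theta^s]-\{\eta(s-\beta)+\varepsilon_1-a^s\}\right|\le\eta hs^2/2. \tag{5.2}$$

By (2.1), $\sum_t\alpha^tS_t=\beta\,(2+\sum_t\alpha^tu_t)$. Equivalently, for every word,
$$\sum_t\alpha^tu_t(S_t-\beta)=2\beta-\sum_t\alpha^t(1-u_t)S_t. \tag{5.3}$$
Now let $h\downarrow0$ with $\alpha$ fixed. Since $S_t\le(t+2)^2$, (5.2) and (5.3) show that, uniformly in $w$,
$$\Phi(w)\to2\eta\beta+\varepsilon_1H-C(w;a,\varepsilon_1,\eta)\qquad\text{for }\nu_h,$$
$$\Phi(w)\to2\eta\beta+(\varepsilon_1+\eta)H-a\,C\big(w;a,(\varepsilon_1+\eta)/a,\eta/a\big)\qquad\text{for }\theta\nu_h .$$

Lemma 5.1 covers both sets of parameters. By (5.1), as $\alpha\to1$ the two limiting values of $\Delta$ tend to $d-z>0$ and $ad-z<0$, respectively. So for every $\alpha$ near 1 there is an $h<1-a$, with the atom of $\nu_h$ at 1 positive, such that
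$$\Delta(\nu_h,2;A)>0>\Delta(\theta\nu_h,2;A).$$

By Lemma 2.1(b), these inequalities persist when the atom at 1 is moved to a nearby $b\in(1-h,1)$. Choose $\kappa$ with $1-h<\xi<b$. The resulting measure is proportional to the gain measure of a three-point prior. □

## 6. Discussion

With delayed responses, an unbroken record of success places almost no restriction on the optimal order of treatments. A surviving patient raises the estimate of $\theta$, but also keeps supplying information without a new patient being put at risk. Theorem 3.3 shows that the balance between these effects can follow any finite pattern. Theorem 3.5 says exactly how likely repeated pauses can be, and Theorem 4.2 shows that beta priors can produce a number of pauses of the largest possible order.

Pauses also explain Theorem 5.2. In a stopping problem, choosing $x$ now can only increase the total use of $x$. Here it can decrease that use, because the extra information may lead to earlier abandonment. Some restriction on the discount sequence is therefore needed in Eick's theorems on the optimal arm.

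The constructions use priors with mass near $\theta=1$, and I have not tried to make the horizons small. I have not determined the smallest discount factor at which a pause can be optimal, or at which the index can fail to exist. Monotonicity in $f$ is disproved here for uniform discounting only.

## REFERENCES

Berry, D.A. (1972). A Bernoulli two-armed bandit. *Ann. Math. Statist.* 43:871-897.

Berry, D.A. and Fristedt, B. (1985). *Bandit Problems: Sequential Allocation of Experiments.* Chapman and Hall, London.

Bradt, R.N., Johnson, S.M., and Karlin, S. (1956). On sequential designs for maximizing the sum of n observations. *Ann. Math. Statist.* 27:1060-1074.

Caro, F. and Yoo, O.S. (2010). Indexability of bandit problems with response delays. *Probab. Engrg. Inform. Sci.* 24:349-374.

Eick, S. (1985). Two-armed bandits with delayed responses. Technical Report No. 456, University of Minnesota.

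Eick, S. (1988a). The two-armed bandit with delayed responses. *Ann. Statist.* 16:254-264.

Eick, S. (1988b). Gittins procedures for bandits with delayed responses. *J. Roy. Statist. Soc. B* 50:125-132.

Guha, S., Munagala, K., and Pál, M. (2010). Multiarmed bandit problems with delayed feedback. arXiv:1011.1161.

Hardwick, J., Oehmke, R., and Stout, Q.F. (2006). New adaptive designs for delayed response models. *J. Statist. Plann. Inference* 136:1940-1955.

Laiho, T., Murto, P., and Salmi, J. (2025). Gradual learning from incremental actions. *Theoretical Economics* 20:93-130.

Schlisselberg, O., Cohen, I., Lancewicki, T., and Mansour, Y. (2024). Delay as payoff in MAB. arXiv:2408.15158.

Wang, X. and Bickis, M.G. (2003). One-armed bandit models with continuous and delayed responses. *Math. Methods Oper. Res.* 58:209-219.
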